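# Learning the State from the Opponent in Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A helper describes an i.i.d. state sequence at rate $R$ to one player of a repeated zero-sum game. The opponent knows the entire sequence in advance. We ask whether the helped player has anything to gain by watching the opponent's moves. He can gain, because the message can be designed so that exploiting it reveals future states that the helper never sent.

For any finite game played alongside fair side bets on $k\ge R$ coins per iteration, we give a single-letter max-min formula for the value, with error exponentially small in $\min\{R,k-R\}$. In it, a bit leaked by the opponent is worth as much as a bit from the helper. Over all finite games, watching can reduce the required rate by a factor arbitrarily close to two, and by no more than two. In Cuff's erasure game, the value is linear up to the common information if wrong guesses cost $-\infty$. With any finite penalty it exceeds that line at every intermediate rate, by a margin independent of the penalty.

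## I. Introduction

A player who acts on private information gives some of it away. This is the central consideration in the repeated games of Aumann and Maschler [1], where the state is drawn once. It seems to disappear when the state is drawn afresh in each iteration and then announced. Tomorrow's state has no bearing on today's payoff, so even a player who knows it has no apparent reason to act on it.

Cuff [2] introduced a helper into such a game. The states $S_1,\dots,S_n$ are i.i.d., all alphabets are finite, and Player A receives $\Pi(A_t,B_t,S_t)$ from Player B in iteration $t$. Both players observe the history
$$Y_t=(S^{t-1},A^{t-1},B^{t-1}).$$
Before play, the helper sees $S^n$ and privately sends Player A a message $M$ that takes at most $2^{nR}$ values. Player A chooses $A_t$ from $(M,Y_t)$. We study the case where Player B knows the state sequence and chooses $B_t$ from $(S^n,Y_t)$. All three parties may randomize privately.

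A *protocol* consists of $n$ and the rules of the helper and Player A. Let $V(R)$ be the supremum, over protocols of rate $R$, of the expected average payoff against a best reply. Finding it was left open in [2], and the problem is still listed as open in [3].

Call a protocol *blind* if Player A's rule does not depend on $B^{t-1}$, and define $V_{\rm blind}(R)$ accordingly. By time-sharing, both functions are concave, and so continuous for $R>0$.

Every scheme in [2] is blind, and in the neighboring problems blindness costs nothing. Schieler and Cuff [4] prove this for a public message protected by a secret key. The optimal strategies for playing with a bounded source of randomness [5], [6] also ignore the opponent. Future states are conveyed through actions in [7], but by a willing partner.

Should Player A watch Player B? Suppose the helper flips a coin and sends one of two strings of future states, which Player A uses to select today's action. Player B can narrow the action down to two candidates. But if he visibly prepares for both, he shows Player A the string that was not sent.

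We develop this into a general scheme in Section III. It beats every blind protocol in the erasure game of [2] when the penalty is large and finite. Section IV contains the main result, a matching converse for games with side bets. Section V finds the largest possible saving. Section VI shows that nothing is saved at the full-information value when Player A's optimal mixed actions are unique. We do not determine $V(R)$ for general games without side bets.

Logarithms are in base two, and $h$ is the binary entropy function. We will use the following form of the Donsker–Varadhan inequality:
$$\mathbb E f(X,Y)\le I(X;Y)+\max_y\,\log \mathbb E\,2^{f(X,y)}.\tag{1}$$

## II. Example - Erasure Game

In this game from [2], the state is a fair bit. Player A chooses from $\{0,e,1\}$ and Player B from $\{0,1\}$. The payoffs are as follows, where $0<L\le\infty$.

| | $B=S$ | $B\ne S$ |
|---|---|---|
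| $A=S$ | $3$ | $0$ |
| $A=e$ | $0$ | $1$ |
| $A=1-S$ | $-L$ | $-L$ |

With full information the value is $3/4$, attained by playing $A=S$ with probability $1/4$. Cuff achieves this at rate $h(1/4)$, which is Wyner's common information [8] of $S$ and $A$, and asks for the value at lower rates. He takes $L=\infty$ and remarks that a large finite penalty would have the same consequences. The answer to his question turns out to depend on this choice.

In any game, write
$$U_t=(M,Y_t),\qquad W_t=(S^n,Y_t)$$
for what the two players know. By the chain rule,
$$\sum_t\big[I(M,S^{t-1};S_t)+I(U_t;A_t|W_t)\big]\le I(M;S^n)+H(M|S^n)\le nR.\tag{2}$$
When analyzing a blind protocol we omit $B^{t-1}$ from $Y_t$. Then $A^{t-1}$ is generated from $(M,S^{t-1})$, and (2) becomes
$$\sum_t\big[I(U_t;S_t)+I(U_t;A_t|W_t)\big]\le nR.\tag{3}$$

**Theorem II.1 (Linear tradeoff).** *Let $\lambda_0=3/(4h(1/4))=0.9244\ldots$. In the erasure game with $L=\infty$,*
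$$V(R)=V_{\rm blind}(R)=\min\{\lambda_0R,\,3/4\}.$$
*As a finite penalty $L$ tends to infinity, $V_{\rm blind}(R)$ converges to the same function.*

*Proof.* For achievability, let $U$ be $S$ erased with probability $1/2$, and let $A$ be $U$ erased with probability $1/2$. The channel synthesis code of [3] earns $3/4-o(1)$ at any rate above $I(U;S,A)=h(1/4)$. Its encoder selects codewords in proportion to their likelihood, so it never selects one that contradicts a state. We add a message meaning "play $e$ throughout" for the case where all likelihoods vanish. The penalty is then never incurred. Time-sharing with the action $e$ gives the line.

For the converses, the bound $3/4$ is clear. Let Player B play a best reply given $W_t$, and put $p=\Pr(A_t=S_t|W_t)$. Concavity of $h$ gives $\min\{3p,1-p\}\le\lambda_0h(p)$. The expected payoff in iteration $t$ is therefore at most
$$\lambda_0\big[I(U_t;A_t|W_t)+H(A_t|U_t)\big]-L\Pr(A_t=1-S_t),\tag{4}$$
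since the bracket equals $H(A_t|W_t)$.

Let $L=\infty$ and consider a protocol with a finite guarantee. Let $D_t$ be the event that $(M,S^{t-1})$ determines $S_t$. We claim that outside $D_t$ Player A almost surely plays $e$. Otherwise he may play some $a\in\{0,1\}$ at a reachable pair $(m,y)$ for which both states are possible given $(m,s^{t-1})$. Against an opponent who makes the moves recorded in $y$ regardless of the states, that pair occurs together with $S_t=1-a$ with positive probability. The guarantee would then be $-\infty$.

On $D_t$ Player A uses at most two actions. Thus
$$H(A_t|U_t)\le\Pr(D_t)\le I(M,S^{t-1};S_t),$$
and (2) and (4) give $V(R)\le\lambda_0R$.

Now let $L$ be finite and the protocol blind. For distributions $\rho$ of the state and $x$ of the action, consider $f=H(x)+H(\rho)-1$ and $g=\rho(0)x(1)+\rho(1)x(0)$. Since $f\le0$ whenever $g=0$, compactness gives, for each $\epsilon>0$, a constant $K_\epsilon$ with $f\le\epsilon+K_\epsilon g$. Applying this conditionally on $U_t$,
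$$H(A_t|U_t)\le I(U_t;S_t)+\epsilon+K_\epsilon\Pr(A_t=1-S_t).$$
By (3) and (4), $V_{\rm blind}(R)\le\lambda_0(R+\epsilon)$ once $L\ge\lambda_0K_\epsilon$. ∎

## III. The Opponent as a Second Helper

From here on all payoffs are finite. We consider joint distributions of the form
$$p_S\;p_{W,U|S}\;p_{A|U}\;p_{B|S,W},\tag{5}$$
with $U$ and $W$ finite. The protocol determines the two middle factors, and Player B chooses the last.

The helper first converts a string $Z$ of future state bits into a sequence $W^\ell$, using a public table. He then sends a codeword $U^\ell$ correlated with $(S^\ell,W^\ell)$, and Player A generates his actions from it. Player B knows $W^\ell$ and may use it to predict those actions. Afterwards, Player A searches the table for entries that are correlated with the codeword and with Player B's moves. As the bits of $Z$ come up, he either *calls* them in advance or *passes*.

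Recovering data from an encoder's choice of codeword is the idea of bits-back coding [9]. Scoring by empirical mutual information, with no model for the channel, is used in [10]. Here the channel is the opponent.

**Lemma III.1 (Reading the opponent).** *Fix $p_{W,U|S}$ and $p_{A|U}$, an integer $\kappa>\log|\mathcal W|$, a rate $R_1>I(U;S,W,A)$, and $\mu,\epsilon>0$. Let $Z$ consist of $\kappa\ell$ fair bits, independent of $S^\ell$ and known to the helper and Player B. After $\ell$ iterations, $Z$ is revealed in order, in fixed groups of at most $\kappa$ bits.*

*For large $\ell$ there are a protocol with at most $2^{\ell R_1}$ messages and a calling rule with the following properties against every strategy of Player B. The number of wrong calls is bounded by a constant independent of $\ell$, and*
$$\frac1\ell\,\mathbb E\Big[\sum_{t=1}^\ell\Pi(A_t,B_t,S_t)+\mu\cdot\#\{\text{right calls}\}\Big]\ge\min_{p_{B|S,W}}\big\{\mathbb E\,\Pi+\mu I(W;U,B|S)\big\}-\epsilon.$$
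*A blind protocol and rule achieve the same with $I(W;U|S)$ in place of $I(W;U,B|S)$.*

We use the soft covering lemma [3, Sec. VII]. Suppose $J$ codewords are drawn independently from $p_X$, and a uniformly chosen one is sent through $p_{Y|X}$. For every $\tau$, the expected total variation between the output distribution and $p_Y$ is at most
$$\Pr\Big(\log\frac{p_{Y|X}(Y|X)}{p_Y(Y)}>\tau\Big)+\frac12\sqrt{2^\tau/J}.\tag{6}$$

*Proof of Lemma III.1.* Put $N=\kappa\ell$ and fix a small $\eta>0$.

*The table.* For each $(s^\ell,z)$, independently draw $w(s^\ell,z)$ from $\prod_tp_{W|S}(\cdot|s_t)$. Set $W^\ell=w(S^\ell,Z)$. By a variance bound and the Cauchy–Schwarz inequality, the expected total variation between the distribution of $(S^\ell,W^\ell)$ and the i.i.d. one is at most $(|\mathcal W|^\ell2^{-N})^{1/2}$. This tends to zero.

Given $(s^\ell,u^\ell,b^\ell)$, define the score of a string $z'$ by
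$$\sigma(z')=\ell\,\hat I\big(w(s^\ell,z');u^\ell,b^\ell\,\big|\,s^\ell\big),$$
where $\hat I$ is computed from the joint type. Over the random table, the scores of different strings are independent. The method of types gives
$$\Pr(\sigma(z')\ge x)\le(\ell+1)^c2^{-x},\qquad c=|\mathcal S||\mathcal W||\mathcal U||\mathcal B|.$$

For $z'\ne z$, let $d(z,z')$ count the positions from their first disagreement to the end. Call $z'$ a *rival* of $z$ if $\sigma(z')\ge d(z,z')+\eta\ell$. There are $2^{d-1}$ strings with $d(z,z')=d$, so for large $\ell$ the expected number of rivals is at most
$$N(\ell+1)^c2^{-\eta\ell}\le2^{-\eta\ell/2}.$$
By independence, the probability of $\nu$ or more rivals is at most $2^{-\nu\eta\ell/2}$.

There are only $2^{O(\ell)}$ tuples $(s^\ell,u^\ell,b^\ell,z)$. So for a large constant $\nu$ we can fix a table for which $(S^\ell,W^\ell)$ is within $o(1)$ of i.i.d. and *every* tuple has fewer than $\nu$ rivals. This covers any attempt by Player B to imitate a false entry.

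*The codebook.* Draw $\lfloor2^{\ell R_1}\rfloor$ codewords i.i.d. from $p_U$. Let $Q$ be the distribution in which $M$ is uniform, $U^\ell$ is its codeword, and $(S^\ell,W^\ell,A^\ell)$ is the output of the memoryless channel $p_{S,W|U}\,p_{A|U}$. Let $T$ be an independent uniform time index. Apply (6) to the output
$$(S^\ell,W^\ell,A^\ell,T,U_T).\tag{7}$$
Its information density differs by a bounded amount from a sum of $\ell$ i.i.d. terms with mean $I(U;S,W,A)$. We can therefore fix a codebook for which (7), under $Q$, is within $o(1)$ of its distribution in the i.i.d. model.

The helper draws $M$ from $Q(\cdot|S^\ell,W^\ell)$, choosing arbitrarily where this is undefined. Player A draws $A_t$ from $p_{A|U}(\cdot|U_t)$. The resulting distribution differs from $Q$ only through the marginal of $(S^\ell,W^\ell)$. Hence (7) is also within $o(1)$ of the i.i.d. model in actual play.

Given $(S^\ell,W^\ell)$, the string $Z$ is independent of $(M,A^\ell)$. Thus $B_T$ is a randomized function of $(S^\ell,W^\ell,A^{T-1},T)$. In the i.i.d. model, that tuple is independent of $(U_T,A_T)$ given $(S_T,W_T)$. It follows that $(S_T,W_T,U_T,A_T,B_T)$ is within $o(1)$ of a distribution (5), uniformly over Player B's strategies.

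*The calls.* Suppose $j$ bits of $Z$ remain hidden. If some $z'$ agrees with the revealed bits and has $\sigma(z')\ge j+\eta\ell$, Player A calls the next group according to one such $z'$. Otherwise he passes.

A string that causes a wrong call is a rival of $Z$, and it is then eliminated. So there are at most $\kappa\nu$ wrong calls. The true string qualifies as soon as $j\le\sigma(Z)-\eta\ell$, and $\sigma(Z)<N$. So at least $\sigma(Z)-\eta\ell-\kappa$ bits are called.

Finally, conditional entropy is concave in the joint distribution, and the mean joint type is the distribution at time $T$. Therefore
$$\frac1\ell\mathbb E\,\sigma(Z)=\mathbb E\hat H(W|S)-\mathbb E\hat H(W|S,U,B)\ge H(W|S)-H(W_T|S_T,U_T,B_T)-o(1).$$
Uniform continuity of entropy gives the claim for small $\eta$. For the blind version, omit $b^\ell$ from the score. ∎

The proof tolerates a bounded number of wrong calls. A finite penalty permits this and an infinite one does not.

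**Theorem III.2 (Finite penalties).** *In the erasure game with any finite $L$, we have $V(R)\ge0.94R$ for $R\le0.28$. Consequently, for each $0<R<h(1/4)$, the difference $V(R)-\lambda_0R$ has a positive lower bound independent of $L$.*

*Proof.* Let $W$ be a bit independent of $S$, with $\Pr(W=1)=4/7$. If $W=0$, let $U=e$. If $W=1$, let $U$ be $S$ erased with probability $1/2$. Let $A$ be $U$ erased with probability $1/3$. Then
$$I(W;U|S)=h(\tfrac27)-\tfrac47=0.29169\ldots,$$
$$I(U;S,W,A)=\tfrac27+I(W;U|S)+\tfrac27h(\tfrac13)<0.84.$$

Let $E=\mathbf 1\{B\ne S\}$ and $\beta_w=\Pr(E=1|W=w)$. The payoff is
$$\mathbb E\,\Pi=\tfrac47+\tfrac37\beta_0-\tfrac4{21}\beta_1.$$
The event $U=e$ has probability $5/7$. Given this event, $W$ is independent of $S$ and equals $1$ with probability $2/5$, and the probabilities $\beta_w$ are unchanged.

Apply (1) on this event to the pair $(W,E)$, with $f(w,0)=0$, $f(0,1)=-4/3$ and $f(1,1)=8/9$. Since $\frac35\,2^{-4/3}+\frac25\,2^{8/9}=0.978\ldots<1$,
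$$\tfrac34I(W;B|S,U)\ge\tfrac{15}{28}I(W;E|U=e)\ge\tfrac{15}{28}\big(-\tfrac45\beta_0+\tfrac{16}{45}\beta_1\big)=-\tfrac37\beta_0+\tfrac4{21}\beta_1.$$
So for every choice of Player B,
$$\mathbb E\,\Pi+\tfrac34I(W;U,B|S)\ge\tfrac47+\tfrac34I(W;U|S)>0.79.$$

Use Lemma III.1 with $\kappa=2$, $R_1=0.84$ and $\mu=3/4$, taking $Z$ to be the next $2\ell$ states. To call a state, Player A plays it with probability $1/4$ and plays $e$ otherwise. This earns $3/4$ in expectation if the call is right, and at least $-L/4$ if it is wrong. To pass he plays $e$, which earns at least $0$.

Averaging over the $3\ell$ iterations gives $V(0.28)\ge0.79/3>0.94\cdot0.28$. Both claims follow by concavity, since $V(0)\ge0$ and $V(h(1/4))=3/4$. ∎

At each of these rates, then, no blind protocol is optimal when $L$ is large and finite. This includes the layered codes proposed in [2], with any number of layers.

## IV. The Value When Information Has a Price

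To see exactly what watching is worth, we let Player A convert knowledge into payoff at a fixed price $\lambda>0$ per bit, in the manner of Kelly [11].

Take any finite game, with action set $\mathcal A$ for Player A, and append $k$ independent fair coins to each state. Along with his action, Player A calls or passes on each coin. With $\delta=4^{-k}$, a right call earns $\lambda\log(2-2\delta)$, a wrong call earns $\lambda\log(2\delta)$, and a pass earns nothing. These are $\lambda$ times the logarithmic returns of bets at fair odds. The result is again a finite game of the kind studied in [2]. The helper and Player B know the coins in advance.

In terms of the original game and the distributions (5), define
$$G=\sup_{p_{W,U|S},\,p_{A|U}}\ \min_{p_{B|S,W}}\Big\{\mathbb E\,\Pi-\lambda\big[I(U;S)+I(U;A|S,W)-I(W;B|S,U)\big]\Big\}.\tag{8}$$
Define $G_{\rm blind}$ in the same way without the last term. The first information term pays for describing the state, and the second for the randomness in the message that Player A's action exposes. The third is a refund for what Player B's move reveals.

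**Theorem IV.1 (Rate-value tradeoff with side bets).** *In any finite game with these side bets, $V(R)\le\lambda R+G$ for all $R$. If $R\le k$ and $\Delta=\min\{R,k-R\}$, then*
$$V(R)\ge\lambda R+G-K(1+\Delta)2^{-\Delta/|\mathcal A|},$$
*where $K$ depends only on $\lambda$ and the original game. The same bounds hold for $V_{\rm blind}$ with $G_{\rm blind}$. For $d\ge2$, restricting $U$ and $W$ to $(d+1)^{|\mathcal A|}$ values changes either supremum by $O(d^{-1}\log d)$.*

The converse rests on the following replacement for (3).

**Lemma IV.2 (Information balance).** *In any finite game, for any protocol of rate $R$ and any strategy of Player B, the variables $U_t=(M,Y_t)$ and $W_t=(S^n,Y_t)$ satisfy*
$$\sum_t\big[I(U_t;S_t)+I(U_t;A_t|W_t)\big]\le nR+\sum_tI(W_t;B_t|S_t,U_t).$$

*Proof.* Define
$$\Phi_t=H(M|W_t)+(n-t+1)H(S)-H(S^n|U_t).$$
This adds what Player B does not know about the message to what Player A knows about the remaining states. We have $\Phi_1=H(M)\le nR$ and $\Phi_{n+1}\ge0$. Because $A_t$ is drawn from $U_t$ and $B_t$ from $W_t$, with independent randomization,
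$$H(M|W_t)-H(M|W_{t+1})=I(U_t;A_t|W_t),$$
$$H(S^n|U_t)-H(S^n|U_{t+1})=H(S_t|U_t)+I(W_t;B_t|S_t,U_t).$$
Summing $\Phi_t-\Phi_{t+1}$ proves the lemma. ∎

*Proof of Theorem IV.1. Converse.* Write $Z_t$ for the coins of iteration $t$, and form $U_t$ and $W_t$ in the enlarged game. Each bet pays $\lambda\log 2q(Z_{t,i})$ for a distribution $q$ chosen from $U_t$. Its mean is thus at most $\lambda I(U_t;Z_{t,i})$. Since the coins and $S_t$ are independent, the bets together earn at most
$$\lambda\big[I(U_t;S_t,Z_t)-I(U_t;S_t)\big].$$

Apply Lemma IV.2 to the enlarged game. Dropping the calls from Player A's action only decreases the left side. On the right side,
$$I(W_t;B_t|S_t,Z_t,U_t)=H(B_t|S_t,Z_t,U_t)-H(B_t|W_t)\le I(W_t;B_t|S_t,U_t).$$
The total expected payoff is therefore at most $\lambda nR$ plus the sum over $t$ of the expression in braces in (8), evaluated at $(S_t,W_t,U_t,A_t,B_t)$.

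This tuple has the form (5). The distribution of its first four entries is fixed by the protocol and by Player B's earlier rules. Proceeding forward in time, Player B chooses the minimizing $p_{B|S,W}$ in each iteration, which holds every summand to at most $G$. For blind protocols, use (3) instead of Lemma IV.2.

*Alphabet sizes.* The bracket in (8) equals
$$I(U;S)+H(A|S,W)-H(A|U)+H(B|S,W)-H(B|S,U).$$
Let $U'$ and $W'$ be the distributions $p_{A|U}(\cdot|U)$ and $p_{A|S,W}(\cdot|S,W)$, each rounded to a type with denominator $d$. Draw $A'$ from the distribution $U'$.

Any $p_{B|S,W'}$ is also available to Player B in the original system. For such a choice,
$$I(U';S)\le I(U;S),\qquad H(B|S,W')=H(B|S,W),\qquad H(B|S,U')\ge H(B|S,U).$$
Given $U$, the distributions of $A$ and $A'$ are within $O(1/d)$ of each other. The distribution of $A'$ given $(S,W')$ and that of $A$ given $(S,W)$ are both within $O(1/d)$ of $W'$. So the payoff and the two remaining entropies change by $O(d^{-1}\log d)$. The minimum in (8) thus falls by at most this amount. The same argument applies to $G_{\rm blind}$.

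*Achievability.* Put $\mu=\lambda\log(2-2\delta)$. Suppose that an integer $\kappa>\log|\mathcal W|$ satisfies $0<R-I(U;S,W,A)\le k-\kappa$. Choose $R_1$ just above $I(U;S,W,A)$.

Divide time into many blocks of length $\ell$. In each block but the last, apply Lemma III.1, taking $Z$ to be the first $\kappa$ coins of every iteration of the next block. The helper spends the remaining rate on sending $\lfloor\ell(R-R_1)\rfloor$ of the other coins of each block directly, and Player A calls them.

The blocks use independent randomization. Given a block's $S^\ell$ and $Z$, Player B could simulate everything he has seen besides that block's actions $A_t$, including the calls made during the block. So the lemma applies to each block. As the length and number of the blocks grow, we obtain
$$V(R)\ge\min_{p_{B|S,W}}\big\{\mathbb E\,\Pi+\mu I(W;U,B|S)\big\}+\mu\big[R-I(U;S,W,A)\big].\tag{9}$$
By the chain rule, $I(U;S,W,A)-I(W;U,B|S)$ is exactly the bracket in (8). Replacing $\mu$ by $\lambda$ changes the right side of (9) by at most $(\lambda-\mu)k=O(k4^{-k})$.

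For large $\Delta$, take $\kappa=\lfloor\Delta\rfloor$ and the largest $d$ with $(d+1)^{|\mathcal A|}<2^\kappa$. For alphabets of this size, $I(U;S,W,A)<\kappa\le R\le k-\kappa$. So (9) applies and gives the stated error. For bounded $\Delta$, sending coins directly already earns $\lambda R-O(1)$. The blind case uses the blind version of Lemma III.1. ∎

## V. Half the Rate Can Be Enough

The refund in (8) can be nearly as large as the whole message. The next example makes precise the two-string trick of the introduction.

**Theorem V.1 (Largest gain from watching).** *For every integer $r\ge1$ there is a finite game with*
$$V(r)\ge2r-6,\qquad V_{\rm blind}(R)\le R+2\quad\text{for all }R.$$
*In this game, blind protocols need rate at least $2r-8$ to match what watching achieves at rate $r$. The factor two cannot be exceeded: $V(R)\le V_{\rm blind}(2R)$ in every finite game, for all $R>0$.*

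*Proof.* Let $m=2^r$. The state $S$ is a uniformly random subset of $\{1,\dots,m\}$, and Player A picks a number $a$ in this range. Player B announces a forecast $q$, a vector of positive multiples of $1/(2m)$ with sum at most one. The payoff is
$$\Pi(a,q,S)=\log\frac1{q(a)}-m\,\mathbf 1\{a\notin S\}.$$
Add side bets with $\lambda=1$ and $k=2r+2$.

*Watching.* Given $S$, let $W=(X_1,X_2)$ be two independent uniform elements of $S$, or of $\{1,\dots,m\}$ if $S$ is empty. Let $U=A$ be one of the two, chosen by a fair coin. Then $I(U;S,W,A)=H(A)=r$. Jensen's inequality gives
$$r-H(A|S)\le\log\mathbb E\frac{2m}{|S|+1}\le2.$$
By conditional independence of $X_1$ and $X_2$, and by convexity of mutual information in the channel,
$$I(W;B|S)\ge I(X_1;B|S)+I(X_2;B|S)\ge2I(A;B|S).$$
Also $H(A|S,W)\le1$, and the forecast pays Player A at least $H(A|S,B)$ on average. Thus
$$\mathbb E\log\frac1{q(A)}+I(W;A,B|S)\ge2H(A|S,B)+I(W;B|S)-1\ge2H(A|S)-1\ge2r-5.$$
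The penalty costs $m2^{-m}\le1/2$, and replacing $1$ by $\mu$ costs at most $(1-\mu)k\le1/2$. Apply (9) with $\kappa=2r+1$ and let $R$ decrease to $r$.

*Not watching.* Let $p$ be the distribution of $A$ given $(S,W)$. The forecast $q(a)=\max\{1,\lceil mp(a)\rceil\}/(2m)$ is allowed and is at least $p(a)/2$. It gives
$$\mathbb E\,\Pi\le1+I(U;A|S,W)+H(A|U)-m\Pr(A\notin S).$$

For a distribution $x$ of the action, put $y_a=\min\{mx(a),1\}$ and $y=\sum_ay_a$. The cross-entropy bound with the distribution $(y_a/y)$ gives $H(x)\le\log y+(\log e)/e$. Convexity of $u\mapsto\log(1+2^{-u})$ gives
$$\mathbb E\,2^{-m\,x(S^c)}=\prod_a\frac{1+2^{-mx(a)}}2\le(3/4)^y.$$
Hence
$$\mathbb E\,2^{H(x)-m\,x(S^c)}\le e^{1/e}\,y\,(3/4)^y<2.$$
By (1), $H(A|U)-m\Pr(A\notin S)\le I(U;S)+1$. So $G_{\rm blind}\le2$, and Theorem IV.1 gives the bound on $V_{\rm blind}$.

*No larger factor.* This part only combines the style of converse in [4] with the two-layer code of [2]. Given a protocol of rate $R$, let Player B ignore the future and play a best reply given $(S_t,Y_t)$. Let $T$ be a uniform time index, and put $X=(Y_T,T)$, $U=(M,X)$, $S=S_T$ and $A=A_T$.

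Then $S-U-A$ is a Markov chain. The protocol's guarantee is at most the payoff $P$ against a best reply given $(S,X)$. Since $Y_t$ is now generated from $(M,S^{t-1})$, the chain rule gives
$$I(X;S)\le I(U;S)\le R,\qquad I(U;S,A|X)\le R.$$

Draw codewords $x^\ell(M_1)$ from $p_X$ and $u^\ell(M_1,M_2)$ from $p_{U|X}$, each layer at rate $R+\epsilon$. Define $Q$ by uniform indices and the channel $p_{S|U}\,p_{A|U}$. Apply (6) conditionally on the first layer. On average over codebooks, $(S^\ell,A^\ell)$ given $M_1$ is within $o(1)$ of $\prod_tp_{S,A|X}(\cdot|x_t(M_1))$. A second application shows that $S^\ell$ is within $o(1)$ of i.i.d.

Let the helper draw the indices from $Q(\cdot|S^\ell)$, and let Player A apply $p_{A|U}$. Even an opponent who is told $M_1$ faces, up to $o(1)$, independent actions with distributions $p_{A|S,X}$. Averaged over codebooks, this blind protocol guarantees $P-o(1)$. Letting $\epsilon\to0$ completes the proof. ∎

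## VI. Common Information Still Necessary

Since the opponent can supply part of the description, it is no longer evident that optimal play requires Wyner's common information
$$C(S;A)=\min_{S-U-A}I(U;S,A).$$
When the optimal action is unique, it does. A small tilt in Player B's mixed action gains payoff to first order but leaks information only to second order.

**Theorem VI.1 (Rate for optimal play).** *Suppose that in each state $s$ of a finite game Player A has a unique optimal mixed action $p_s^*$. Let $v$ be the value when both players know the state. For $R>0$, each of $V(R)$ and $V_{\rm blind}(R)$ equals $v$ if and only if $R\ge C(S;A)$, computed under $p_S(s)p_s^*(a)$.*

*Proof.* Always $V_{\rm blind}\le V\le v$. Sufficiency follows from channel synthesis [2], [3] and continuity in $R$.

For necessity we use strict complementarity for matrix games [12]: a column is used by some optimal strategy exactly when it yields the value against every optimal strategy of the row player. So in state $s$, with value $v_s$, Player B has an optimal mixed action $\beta_s^*$ whose support $\mathcal B_s$ is the set of all best replies to $p_s^*$.

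Define $\phi_s(p)=v_s-\min_{b\in\mathcal B_s}\Pi(p,b,s)$. This is positive for $p\ne p_s^*$. Otherwise a small step from $p_s^*$ toward $p$ would give a second optimal action.

Fix $\eta\in(0,1)$, and let $P_t$ be the distribution of $A_t$ given $W_t$. With probability $1-\eta$, Player B draws from $\beta^*_{S_t}$. Otherwise he plays a best reply to $P_t$ within $\mathcal B_{S_t}$. The expected payoff is at most $v-\eta\,\mathbb E\phi_{S_t}(P_t)$. Bounding divergence by $\chi^2$-divergence,
$$I(W_t;B_t|S_t,U_t)\le\mathbb E\,D\big(p_{B_t|W_t}\,\big\|\,\beta^*_{S_t}\big)\le c\eta^2,$$
where $c$ depends only on the game.

Take protocols of rate $R$ whose guarantees tend to $v$. With $T$ a uniform time index, put $U=(U_T,T)$, $W=(W_T,T)$, $S=S_T$ and $A=A_T$. By compactness, $P_T-p_S^*\to0$ in probability. So $I(W;A|S)\to0$, and the distribution of $(S,A)$ tends to $p_S(s)p_s^*(a)$. Lemma IV.2 gives
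$$R+c\eta^2\ge I(U;S)+I(U;A|S,W)=I(U;S,A)-I(W;A|S).$$
Common information is lower semicontinuous, because a bounded alphabet for $U$ suffices in its definition [8]. Passing to the limit and then letting $\eta\to0$ gives $R\ge C(S;A)$. ∎

## VII. Summary

We have asked whether a player with a rate-limited helper should watch an opponent who knows the state sequence. Block encoding can make future states relevant to present actions, and an opponent who exploits this discloses them. When side bets put a price on information, the value is given by (8) up to an exponentially small error, and the disclosed bits count at full price. They can replace nearly half of the helper's rate. They save nothing at the full-information value when the optimal mixed actions are unique.

In the erasure game with an infinite penalty, Player A can never rely on what the opponent shows him, and time-sharing is optimal. With any finite penalty he does strictly better than that line at every intermediate rate. The exact curve for finite penalties remains open.
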